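# Exact Thresholds for Assumed-Density Filtering and Fixed-Budget Belief Propagation in Pairwise Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a good ordering can take the place of iteration in Expectation Propagation. The setting is a discrete pairwise network with positive terms and a fully factorized approximation, so the first pass is assumed-density filtering (ADF) and the full algorithm is loopy belief propagation. Let $\rho$ be the spectral radius of the matrix of edge strengths. With unlimited iteration, some networks amplify arbitrarily weak evidence into a definite belief as soon as $\rho>1$. For ADF, in the best order on the most favorable network, the threshold is exactly $\pi/2$, and any fixed number of further passes leaves it there. Schedules that are not organized in passes can do better. We find the exact threshold for every budget of $m$ messages per edge; for two messages it is $4-2\sqrt2$. The same constants govern Bayesian estimation from noisy parities, provided the computation meets no loops. On random $\Delta$-regular graphs, by contrast, no bounded budget gives amplification at strengths below $1/\sqrt{\Delta-1}$.

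## 1 INTRODUCTION

Evidence in a large network is often spread thinly. No single observation says much, and an inference algorithm must pool many of them. This paper determines when message passing can do so with a fixed amount of work per edge.

Minka (2001) obtained Expectation Propagation (EP) by iterating *assumed-density filtering* (ADF). He showed that with a fully factorized approximation, ADF is the filter of Boyen & Koller (1998) and EP is loopy belief propagation. He also observed that ADF depends on the order of the terms, that EP may refine them in any order, and that four or five passes are typical. Order dependence is usually counted as a defect. On a chain, however, one pass in the right order carries information from end to end. So we can ask how much of the power of iteration is available from ordering alone.

Existing theory does not answer this. The contraction conditions of Ihler et al. (2005) and Mooij & Kappen (2007) apply to all schedules, so they stop where belief propagation itself becomes unstable. Elidan et al. (2006) and Sutton & McCallum (2007) design schedules for reaching a fixed point quickly. Mertzios et al. (2019) count the activations per edge needed to make every path of a graph traversable in time order. The closest result is due to Wu et al. (2021). In a symmetric block model whose nodes arrive in random order, they show that updates of bounded radius achieve nothing without side information. We optimize over the order, and find that bounded work then has a phase transition of its own.

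Section 3 locates this transition for ADF, and section 4 locates it for every message budget. In both cases a problem about polygons inscribed in a convex region limits what any schedule can do, and an explicit schedule meets the limit. Section 5 shows that random networks are much less favorable. Section 6 turns the thresholds into statements about estimation accuracy.

## 2 SCHEDULES AND THRESHOLDS

This section defines the algorithm and bounds its sensitivity by a linear recursion. The variables take finitely many values and sit on the nodes of a finite simple graph, with

$$p(\mathbf x)\propto\prod_v t_v(x_v)\prod_{e=uv}t_e(x_u,x_v).$$

All terms are positive. The node terms are kept exactly, and each edge term is approximated by a product of two messages, $\tilde t_{eu}(x_u)\tilde t_{ev}(x_v)$.

1. All messages start at 1. The belief at $v$ is always $q_v\propto t_v\prod_{e\ni v}\tilde t_{ev}$.
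2. To send a message from $u$ to $v$ along $e$, form the *cavity* $q_u^{\setminus e}\propto q_u/\tilde t_{eu}$ and set $\tilde t_{ev}(x_v)=\sum_{x_u}t_e(x_u,x_v)q_u^{\setminus e}(x_u)$.

An EP *refinement* of $e$ sends both of its messages at once. A *pass* refines every edge once, in some order, and ADF is a single pass. A *schedule* is any finite sequence of messages and refinements.

Measure the distance between positive functions by $d(q,q')=\frac12\left(\max\log\frac q{q'}-\min\log\frac q{q'}\right)$. This distance is subadditive over products. By Birkhoff (1957), the sum in step 2 contracts it by the *strength*

$$\theta_e=\tanh\left(\frac14\max_{a,a',b,b'}\log\frac{t_e(a,b)\,t_e(a',b')}{t_e(a,b')\,t_e(a',b)}\right).$$

Let $\Theta$ be the symmetric matrix with entries $\theta_e$ on edges and zero elsewhere. Call its largest eigenvalue the *radius* of the network.

Run the same schedule with two sets of node terms, and let $h_v=d(t_v,t_v')$. By induction, the distances between the two runs are bounded by the following recursion, in which all $\mu_{uv}$ start at zero:

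$$\ell_v=h_v+\sum_u\mu_{uv},\qquad\text{sending from $u$ to $v$ sets }\ \mu_{uv}=\theta_e(\ell_u-\mu_{vu}).\tag{1}$$

Call $\ell_v$ the *level* of $v$, and $\ell_u-\mu_{vu}$ the cavity. Messages, levels and cavities never decrease. Write $R_v$ for the final level, so that $d(q_v,q_v')\le R_v$.

Our test case is the *ferromagnet*, with $x_v=\pm1$, $t_e=1+\theta x_ux_v$ and $t_v=e^{hx_v}$. The *field* of a belief is $\frac12\log(q(1)/q(-1))$. Fields obey (1) with multiplication by $\theta$ replaced by $f(z)=\operatorname{artanh}(\theta\tanh z)$. Thus (1) is exact to first order in $h$.

Given a class of schedules, consider two incompatible properties of the networks of radius at most $\rho$. Norms are Euclidean.

- **Stability.** There is a constant $C$ such that $\|R\|\le C\|h\|$ for every such network, every schedule in the class and every $h\ge0$.
- **Amplification.** There is an $\eta>0$ such that, for all $h,\varepsilon>0$, some such ferromagnet and some schedule in the class produce a field of at least $\eta$ at all but a fraction $\varepsilon$ of the nodes.

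The class has *threshold* $c$ if stability holds for all $\rho<c$ and amplification for all $\rho>c$.

Unrestricted schedules have threshold 1. For $\rho<1$ we have $R\le(I-\Theta)^{-1}h$. On the other hand, belief propagation amplifies on a $\Delta$-regular graph whenever $(\Delta-1)\theta>1$, and $\Delta$ may be large.

## 3 ASSUMED-DENSITY FILTERING

This section finds the threshold of ADF, using two lemmas that will also serve for larger budgets.

**Theorem 1.** *For each fixed $k\ge1$, schedules consisting of at most $k$ passes, in arbitrary orders, have threshold $\pi/2$.*

*If instead the networks are restricted to degree at most $\Delta\ge3$ and strengths at most $\theta$, then stability holds for $\theta<\theta_\Delta$ and amplification for $\theta>\theta_\Delta$, where*

$$\theta_\Delta=2\sin\frac{\pi}{4\Delta-2}.$$

*For even $\Delta$, amplification is achieved by ADF on grids of dimension $\Delta/2$.*

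### 3.1 AN AREA BOUND

Evidence that reaches a node early can still be forwarded, while evidence that arrives last cannot. We therefore weight each arrival by a decreasing function of the level that the node has already reached.

Let $G:[0,1]\to[0,1]$ be nonincreasing, with area $A=\int_0^1G$. For an edge $uv$, let $a$ be the last cavity sent by $u$, divided by $R_u$. Define $b$ likewise for $v$. The point $(a,b)$ starts at the origin and moves monotonically in the unit square. Give its moves the following scores:

$$\begin{aligned}
\text{message from }u:&\quad G(b)(a'-a),\\
\text{message from }v:&\quad G(a)(b'-b),\\
\text{refinement}:&\quad G(b')(a'-a)+G(a')(b'-b).
\end{aligned}\tag{2}$$

**Lemma 1.** *If every edge has total score at most $K$, and the radius is at most $\rho<2A/K$, then $\|R\|\le\|h\|/(A-K\rho/2)$.*

*Proof.* A node with $R_v=0$ sends and receives only zeros, and can be deleted. When the level of $u$ rises from $\ell$ to $\ell'$, credit the responsible edge with $\int_\ell^{\ell'}R_uG(s/R_u)\,ds$. The credits issued by $u$ total at least $AR_u^2-h_uR_u$.

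A message from $v$ raises $\ell_u$ by $\theta_eR_v(b'-b)$. Just before it arrives, $\ell_u\ge R_ua$, and in a refinement $\ell_u\ge R_ua'$. So the credit of an edge is at most $\theta_eR_uR_v$ times its score. Summing over edges gives

$$A\|R\|^2-h^TR\le\frac K2R^T\Theta R\le\frac{K\rho}2\|R\|^2.\qquad\square$$

For ADF, take the quarter circle $G(s)=\sqrt{1-s^2}$. Each edge makes one move, with score $a\sqrt{1-b^2}+b\sqrt{1-a^2}\le1$. Since $A=\pi/4$, every ordering satisfies

$$\|R\|\le\frac{2\|h\|}{\pi/2-\rho}\qquad(\rho<\pi/2).$$

For bounded degree, number the edges at a node $0,1,\dots$ in the order they are processed. The outgoing cavities are at most $h_v\mathbf 1$ plus $\theta L$ times the incoming ones. Here $L$ is the strictly lower triangular $\Delta\times\Delta$ matrix of ones, or a submatrix of it. The vector $z$ of all cavities sent therefore satisfies

$$\|z\|\le\sqrt\Delta\|h\|+\theta\|L\|\|z\|,\qquad\|R\|\le\|h\|+\theta\sqrt\Delta\|z\|.$$

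The norm of $L$ is classical (Fan et al., 1955). With $\omega=\pi/(2\Delta-1)$ and $s_j=\sin j\omega$,

$$\sum_{i<j}s_{\Delta-1-i}=\sum_{i<j}\cos\left(i+\tfrac12\right)\omega=\frac{s_j}{\theta_\Delta}.\tag{3}$$

Reversing the columns of $L$ gives a symmetric nonnegative matrix. After its zero row and column are removed, (3) exhibits a positive eigenvector. Hence $\|L\|=1/\theta_\Delta$, which gives stability for $\theta<\theta_\Delta$.

During a later pass, each cavity is at most the node's level at the start of the pass, plus the messages received since. So the new levels are at most those that ADF would produce with the old levels in place of $h$. Both bounds therefore extend to $k$ passes, with the constant raised to the $k$th power.

### 3.2 THE BEST ORDER

Equation (3) suggests that an edge processed early at one end should be processed late at the other. We now show that any local prescription of this kind can be realized at nearly every node of a finite network.

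A *pattern* is a finite list of events at a node with $\Delta$ ports. Each event sends, receives, or does both, on one port. The ports are paired by an involution, and paired ports have the same sequence of events with sending and receiving exchanged. Thus each received message comes from a definite sending event of the neighbor.

For a sending event $j$, let $\mathrm{In}(j)$ be the set of sending events that produced the latest messages received on the other ports. The pattern has *gain* $\lambda>0$ if some $s\ge0$ with $\max_js_j=1$ satisfies

$$\sum_{i\in\mathrm{In}(j)}s_i\ge\lambda s_j\quad\text{for all }j.$$

**Lemma 2.** *If a pattern has gain $\lambda$ and $1/\lambda<\theta<1$, then amplification holds for ferromagnets of strength $\theta$ and degree at most $\Delta$. Every node follows the pattern, possibly with some ports deleted.*

*Proof.* Let the pattern have $N$ events. We use Lemma 2.4 of Gravin et al. (2023): for every $\delta>0$ there is a finitely supported distribution on increasing $N$-tuples of integers such that any two subtuples of equal length are within $\delta$ in total variation. After a small perturbation, it is the uniform distribution on a finite multiset.

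Make a left node and a right node for each tuple in the multiset. The tuple gives the times of that node's events. For each port, match left nodes to right nodes whose paired port has the same list of times. All but a fraction $\delta$ can be matched. Join the matched ports and delete the rest.

Sorting the events by time gives a schedule, since simultaneous events involve disjoint nodes. Every finite multigraph has finite covers of arbitrarily large girth, so we may lift the schedule to a simple graph. All but a fraction $\Delta\delta$ of the nodes are *complete*, meaning that no port was deleted.

Because $f'(0)>1/\lambda$, there is an $\eta>0$ with $f(z)\ge\min(z,\eta)/\lambda$ for all $z\ge0$. At a complete node, the cavity field at event $j$ therefore satisfies

$$z_j\ge\frac h2+\frac1\lambda\sum_{i\in\mathrm{In}(j)}\min(z_i,\eta),\tag{4}$$

where each $z_i$ belongs to the appropriate neighbor. Suppose every node within distance $r$ is complete. Induction on $r$ gives $z_j\ge\min(rh/2,\eta)s_j$.

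Choose $r\ge2\eta/h$, and then $\delta$ so small that this applies to all but a fraction $\varepsilon$ of the nodes. The final field at a node is at least every cavity field it has sent, so it is at least $\eta$. $\square$

For ADF, refine the ports $0,\dots,\Delta-1$ in order, and pair port $j$ with port $\Delta-1-j$. By (3) the gain is $1/\theta_\Delta$, so amplification holds for $\theta>\theta_\Delta$. The radius is at most $\Delta\theta$, and $\Delta\theta_\Delta\to\pi/2$.

On a large box in $\mathbb Z^{\Delta/2}$, sort the edges by the inner product of their midpoints with $(1,2,\dots,\Delta/2)$. Every interior node then follows this pattern, so (4) applies there. This completes the proof of Theorem 1.

## 4 EXPECTATION PROPAGATION

Repeating passes does not move the threshold, but EP is not obliged to finish one pass before starting another. This section allows arbitrary interleaving.

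For a continuous function $\phi$ on $[0,m-1]$, let $\bar\phi$ be its extension by $0$ to the left and by $\phi(m-1)$ to the right. Define

$$(T\phi)(t)=\frac12\int_{t-1}^{t+1}\bar\phi(s)\,ds,\qquad0\le t\le m-1,$$

and let $1/c_m$ be the spectral radius of $T$.

**Theorem 2.** *For every $m\ge1$, schedules that send at most $m$ messages along each edge, counting both directions together, have threshold $c_m$. Here $c_1=2$, $c_2=4-2\sqrt2$, and for $m\ge2$*

$$\frac{\pi/2m}{\sin(\pi/2m)}\le c_m\le\frac{\pi/(2m-2)}{\sin(\pi/(2m-2))}.\tag{5}$$

*Schedules made of at most $p$ refinements per edge are stable for $\rho<c_{p+1}$ and amplify for $\rho>c_p$. For $p=2$ their threshold is exactly $c_2$.*

We construct a function $G$ for Lemma 1, find the largest score it allows, and then give a matching pattern. For $m=1$ the interval is a point and $T\phi=\phi/2$. In that case take $\phi=1$ and $G=1$, so that $A=K=1$. In the next two subsections $m\ge2$.

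### 4.1 THE CONVEX REGION

The operator $T$ is compact, and $T^m$ maps nonzero nonnegative functions to positive ones. By the Krein–Rutman theorem there is a positive $\phi$ with $\phi=c_mT\phi$ and $\phi(m-1)=1$. It is the uniform limit of the normalized iterates of any positive function.

Associate with $\phi$ the plane curve

$$P(t)=\big(\bar\phi(t),\ \bar\phi(m-1-t)\big).$$

It rests at $(0,1)$ for $t<0$, jumps horizontally to $P(0)$, follows an arc to $P(m-1)$, and jumps vertically to $(1,0)$. Except at finitely many points of the arc,

$$P'(t)=\frac{c_m}2\big(P(t+1)-P(t-1)\big).\tag{6}$$

We claim that the arc is the graph of a concave decreasing function. Consider any positive, strictly increasing $\psi$ whose arc has this property, such as $\psi(t)=1+t$. Its extended curve runs clockwise along the boundary of a convex region. The tangent to the arc of $T\psi$ at $t$ is half the chord of that curve from $t-1$ to $t+1$. This chord has positive first coordinate, and it turns clockwise as its endpoints advance. So $T\psi$ has the same properties.

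In the limit, $\phi$ is nondecreasing and the three-point inequalities that express concavity persist. Equation (6) shows that $\phi'>0$ on $(0,1)$, then on $(1,2)$, and so on. This proves the claim.

Define $G=1$ on $[0,\phi(0)]$ and $G(\phi(t))=\phi(m-1-t)$. Then $G$ is concave and nonincreasing on $[0,1]$.

### 4.2 THE LARGEST POLYGON

We show that $m$ messages score at most $2A/c_m$. Lemma 1 then gives stability for $\rho<c_m$.

By (2), a refinement scores no more than the two axis-parallel moves with the same endpoints, taken in either order. Consecutive moves in the same direction can be merged. It therefore suffices to bound the score of a staircase with $m$ alternating segments, some possibly empty. Let $s_j$ be the value of the moving coordinate after segment $j$, with $s_{-1}=s_0=0$. Then $s_j\ge s_{j-2}$, and the score is

$$V=\sum_{j=1}^mG(s_{j-1})(s_j-s_{j-2}).\tag{7}$$

We may raise $s_m$ to 1. Put $Q_j=(s_j,G(s_j))$ for $0\le j<m$, and $Q_m=(1,0)$. With the notation $X\wedge Y=X_2Y_1-X_1Y_2$,

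$$V=\sum_{j=0}^{m-1}Q_j\wedge Q_{j+1}.$$

Order the boundary of the region under $G$ clockwise, from $(0,1)$ to $(1,0)$. Convexity gives two facts:

- (a) If $X,Y,Z$ are boundary points in order, then $X\wedge Z\le X\wedge Y+Y\wedge Z$.
- (b) If a forward chord or tangent $w$ precedes another, $w'$, then $w\wedge w'\ge0$.

**Putting the vertices in order.** Let $M_0=Q_0$, and let $M_j$ be the later of $Q_{j-1}$ and $Q_j$. The $M_j$ are in order, because $s_{j+1}\ge s_{j-1}$. Moreover,

$$Q_j\wedge Q_{j+1}+Q_{j+1}\wedge M_{j+1}\le Q_j\wedge M_j+M_j\wedge M_{j+1}.$$

If $Q_{j+1}$ precedes $Q_j$, then $M_j=M_{j+1}=Q_j$ and both sides vanish. Otherwise $M_{j+1}=Q_{j+1}$ and the inequality is (a). Summing gives $V\le\sum_jM_j\wedge M_{j+1}$, which is twice the area of the convex hull of the origin and the $M_j$.

Moving a vertex $M_j$ with $j\ge1$ along the horizontal side to $P(0)$ can only enlarge this hull. So we may assume $M_j=P(t_j)$ for $0<j<m$, with $0\le t_1\le\dots\le t_{m-1}\le m-1$.

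**Equal spacing is best.** By (6) there is a function $S$ on $[0,m-1]$ with

$$S'(t)=P(t-1)\wedge P'(t)=P(t+1)\wedge P'(t).$$

Put $H(t,u)=P(t)\wedge P(u)+S(t)-S(u)$ for $t\le u$. Twice the area is

$$\big[Q_0\wedge P(t_1)-S(t_1)\big]+\sum_{j=1}^{m-2}H(t_j,t_{j+1})+\big[P(t_{m-1})\wedge Q_m+S(t_{m-1})\big].$$

We maximize the terms separately, using (b) for the signs.

1. The first bracket has derivative $(Q_0-P(t-1))\wedge P'(t)$. This is zero for $t<1$ and nonpositive afterwards.
2. The last bracket has derivative $P'(t)\wedge(Q_m-P(t+1))$. This is nonnegative, and zero for $t>m-2$.
3. The derivative $\partial_uH=(P(t)-P(u-1))\wedge P'(u)$ is nonnegative for $u<t+1$ and nonpositive for $u>t+1$. So the best $u$ is $\min(t+1,m-1)$. For $t<m-2$, the derivative of $H(t,t+1)$ is zero. For $t>m-2$, the derivative of $H(t,m-1)$ is $P'(t)\wedge(P(m-1)-P(t+1))\le0$. Hence every pair $(t,t+1)$ in the interval maximizes $H$.

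For each $\tau\in(0,1)$, the choice $t_j=j-1+\tau$ maximizes all the terms at once. The largest score $K$ is therefore (7) evaluated at $s_j=\bar\phi(j-1+\tau)$, for any $\tau$. Averaging over $\tau$, and using $\phi=c_mT\phi$ and (6),

$$K=\int_0^1\phi+\frac2{c_m}\int_0^{m-1}G(\phi)\phi'
=\frac2{c_m}\left(\phi(0)+\int_{\phi(0)}^1G\right)=\frac{2A}{c_m}.$$

The extremal question here is a relative of the theorem of Sas (1939) that ellipses are the convex bodies worst approximated in area by inscribed polygons. The condition in (6), that each tangent is parallel to the chord between its neighboring vertices, is the reflection law of symplectic billiards (Albers & Tabachnikov, 2018).

### 4.3 THE BEST SCHEDULE

In the matching pattern, a node cycles through its neighbors. It sends to each one and waits for the reply before moving on. Take $\Delta=2D$ ports, and pair port $i$ with port $i+D$ modulo $2D$. For $j=-D,\dots,mD-1$, use port $j\bmod2D$ as follows:

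1. If $j\ge0$, send. Call this sending event $j$.
2. If $j+D<mD$, receive the message from the neighbor's event $j+D$.

An edge carries the messages numbered $i,i+D,\dots,i+(m-1)D$ for some $0\le i<D$, and both ends see them in this order. So this is a pattern with $m$ messages per edge.

Take $s_j=\bar\phi(j/D)$. For $j\le(m-1)D$ we have $\mathrm{In}(j)=\{i\ge0:|i-j|<D\}$. Since $\bar\phi$ is nondecreasing and at most 1,

$$\sum_{i\in\mathrm{In}(j)}s_i\ge D\int_{j/D-1}^{j/D+1}\bar\phi-1=\frac\Delta{c_m}s_j-1.$$

Nothing is received after event $(m-1)D$. For later $j$ we have $s_j=1$, and $\mathrm{In}(j)$ omits at most one element of $\mathrm{In}((m-1)D)$. So for large $\Delta$ the pattern has gain $\Delta/c_m-2/\phi(0)$. If $\rho>c_m$, Lemma 2 applies with $\theta=\rho/\Delta$ and $\Delta$ large. The threshold is therefore exactly $c_m$.

### 4.4 RESULTS

For $m=2$, the eigenvalue equation gives $\phi(t)=1-\frac c2(1-t)$ and $c^2-8c+8=0$. Positivity selects $c_2=4-2\sqrt2$, with $G(s)=\min(1,\sqrt2-s)$ and $K=\sqrt2$. For $m=3$, $\phi$ is piecewise trigonometric, and $c_3=2\kappa$, where $\kappa\approx0.5317$ solves $(2-\kappa)(1-\sin\kappa)=2\cos\kappa-1$.

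The reduction to inscribed polygons also applies to the quarter circle, where it gives $K\le m\sin(\pi/2m)$. Lemma 1 then yields the lower bound in (5). For the upper bound, let $\psi(t)=\sin\omega t$ with $\omega=\pi/(2m-2)$. We have $\bar\psi(t)\ge\sin\omega t$ on $[-1,m]$, so $T\psi\ge(\sin\omega/\omega)\psi$.

Now allow $p$ refinements per edge. Replace each by two axis-parallel moves, alternating which direction comes first. After merging there are $p+1$ segments, which gives stability for $\rho<c_{p+1}$. Conversely, upgrade every message of the $p$-message pattern to a refinement. Fields never decrease, so (4) still holds, and amplification follows for $\rho>c_p$.

For $p=2$, use $G(s)=\min(1,\sqrt2-s)$ and put $\sigma=\sqrt2-1$. Two refinements score

$$b_1\big(G(a_1)-G(a_2)\big)+a_1\big(G(b_1)-G(b_2)\big)+b_2G(a_2)+a_2G(b_2).$$

Raising all variables below $\sigma$ to $\sigma$ cannot lower this. It is then affine in each of the pairs $(a_1,a_2)$ and $(b_1,b_2)$, so each pair may be taken from $(\sigma,\sigma)$, $(\sigma,1)$ and $(1,1)$. The possible scores are $2\sigma$, $1+\sigma^2$, $4\sigma-2\sigma^2$ and $1+\sigma$. The largest is $\sqrt2$, the same as for two messages. This completes the proof of Theorem 2.

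| Budget per edge | Threshold |
| --- | --- |
| 1 message | 2 |
| ADF, or any fixed number of passes | $\pi/2\approx1.571$ |
| 2 messages, or 2 refinements | $4-2\sqrt2\approx1.172$ |
| 3 messages | $\approx1.063$ |
| 5 refinements | between 1.011 and 1.027 |
| Unlimited | 1 |

ADF also sends two messages per edge. The difference between the second and third rows comes entirely from sending them at the same moment.

## 5 RANDOM NETWORKS

The thresholds above are attained on favorable networks. This section shows that on a typical regular network, a bounded budget falls far short of the threshold $1/(\Delta-1)$ of belief propagation.

**Theorem 3.** *Fix $\Delta\ge3$, $m\ge1$ and $\theta<1/\sqrt{\Delta-1}$. There is a constant $C$ such that a uniformly random $\Delta$-regular graph on $n$ nodes has the following property, with probability tending to one. If all strengths are at most $\theta$, then every schedule averaging at most $m$ messages per edge satisfies $\|R\|\le C\|h\|$. For $\theta>1/\sqrt{\Delta-1}$ there is no such constant, even for ADF.*

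*Proof.* Let $B$ be the non-backtracking matrix, $(B\mu)_{uv}=\sum_{w\ne v}\mu_{wu}$, and put $\tilde h_{uv}=h_u$. Cavities never decrease, so $\mu\le\theta(\tilde h+B\mu)$ at all times.

Cut the schedule into $O(m\Delta/\delta)$ blocks of at most $\delta n$ messages. For one block, let $\Pi$ project onto the directed edges it updates, and put $\xi=\Pi\mu^{\rm new}$. Then $\mu^{\rm new}\le\mu^{\rm old}+\xi$. Hence $\xi\le w+\theta\Pi B\xi$, where $w=\theta(\tilde h+B\mu^{\rm old})$. Iterating gives

$$\xi\le\sum_{i=0}^k(\theta B)^iw+\theta^{k+1}\Pi B^{k+1}\Pi\xi.\tag{8}$$

Let $N_k$ be the matrix counting non-backtracking walks of length $k$ between nodes. It is a fixed polynomial in the adjacency matrix. On $[-2\sqrt{\Delta-1},2\sqrt{\Delta-1}]$, this polynomial is bounded in absolute value by $(k+1)(\Delta-1)^{k/2}$ (Alon et al., 2007). By Friedman (2008), with probability tending to one, all adjacency eigenvalues except $\Delta$ lie within $o(1)$ of that interval.

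Each entry of $B^{k+1}$ is at most the entry of $N_k$ joining the inner endpoints of its two edges. The block touches at most $2\delta n$ nodes. Separating out the constant eigenvector therefore gives

$$\|\Pi B^{k+1}\Pi\|\le\Delta\left(2\delta\Delta^k+(k+2)(\Delta-1)^{k/2}\right).$$

Choose $k$ and then $\delta$ so that $\theta^{k+1}$ times this is at most $1/2$. Then (8) gives $\|\mu^{\rm new}\|\le C'(\|\mu^{\rm old}\|+\|h\|)$, with $C'$ independent of $n$. The number of blocks is bounded, which proves the first claim.

For any fixed $k$, with probability tending to one some ball of radius $k$ is a tree. Give every edge strength $\theta$, set $h=1$ on the leaves of the ball and $h=0$ elsewhere, and process the ball inwards. Then $\|R\|/\|h\|\ge(\theta\sqrt{\Delta-1})^k$, which proves the second claim. $\square$

## 6 ESTIMATION FROM NOISY PARITIES

This section applies the thresholds to a problem in which amplification is needed for accurate inference. The hidden $x_v=\pm1$ are independent and uniform. On each edge we observe $x_ux_v$ multiplied by an independent random sign of mean $r_e\in[0,1)$. At each node we observe $x_v$ multiplied by an independent sign of mean $\sqrt h$. In this section the recursion (1) and the radius are computed with

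$$\theta_e=r_e^2,\qquad h_v=h.$$

On a regular tree, unlimited belief propagation amplifies arbitrarily small $h$ when $(\Delta-1)\theta>1$. This is the Kesten–Stigum condition (see Evans et al., 2000).

Unroll the final belief at $v$ into the tree of messages from which it was computed. Call $v$ *loop-free* if no node occurs twice in this tree. In that case $q_v$ is the exact posterior given the observations in the tree. Its *accuracy* $I_v$ is the expected square of its mean, which equals one minus its mean squared error.

**Theorem 4.** *Every loop-free node has $I_v\le R_v$. Thus, whenever a stability bound from Theorems 1–3 applies, the accuracies of the loop-free nodes of an $n$-node network sum to at most $Chn$.*

*Conversely, take any class of schedules and any $\rho$ for which Theorem 1 or 2 gives amplification. There is an $\eta>0$ such that, for all $0<h\le\eta$ and $\varepsilon>0$, some network of radius at most $\rho$ and some schedule in the class make every node loop-free and give $I_v\ge\eta$ at all but a fraction $\varepsilon$ of the nodes.*

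*Proof.* We use the second-moment calculus of tree reconstruction, as in Evans et al. (2000). Crossing an edge multiplies accuracy by $\theta_e$.

Suppose two conditionally independent sources give posterior means $a$ and $b$, with accuracies $I_1$ and $I_2$. Their joint law has density $1+ab$ relative to the product of their symmetric marginal laws. The combined mean is $(a+b)/(1+ab)$. Averaging over signs, the combined accuracy is

$$I=E_{\rm product}\left[\frac{a^2+b^2-2a^2b^2}{1-a^2b^2}\right].$$

It follows that $I_1+I_2-2I_1I_2\le I\le I_1+I_2$. The upper bound gives $I_v\le R_v$ by induction. Together, the two bounds show that sources whose accuracies sum to $J$ have combined accuracy at least $J-J^2$.

For the converse, use the networks of Lemma 2. Lifting to a cover does not change the depth of the computation, so a cover of large girth makes every node loop-free.

Let $z_j$ now denote the accuracy of a cavity. Erasing sources at random cannot increase the combined accuracy. So at a complete node, $z_j\ge J-J^2$ with

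$$J=h+\theta\sum_{i\in\mathrm{In}(j)}\min(z_i,\eta)\le\Delta\eta.$$

Since $\theta\lambda>1$, this implies (4) when $\eta$ is small enough. The set of observations that has reached a node only grows, so accuracies never decrease. The rest of the proof of Lemma 2 applies unchanged. $\square$

At large degree, then, loop-free ADF in the best order needs $\pi/2$ times the signal-to-noise ratio that belief propagation needs. On random regular graphs with $r_e=r$, a loop-free computation with a bounded budget needs at least $(\Delta-1)r^4\ge1$, where unlimited iteration needs only $(\Delta-1)r^2>1$.

## 7 SUMMARY

This paper measured how far ordering can replace iteration in fully factorized EP on discrete pairwise networks. Amplifying arbitrarily weak evidence requires radius at least $\pi/2$ for a fixed number of passes, and at least $c_m$ for $m$ messages per edge. Both constants are exact. They concern the limit of vanishing evidence, so extra passes can still help when the evidence is fixed.

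Two questions remain open. For $p\ge3$ two-way refinements, the threshold is located only between $c_{p+1}$ and $c_p$. Also, although grids suffice for ADF, the networks of Lemma 2 are astronomically large, and we do not know whether grids can approach $c_m$ for $m\ge2$.
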